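\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A topological dichotomy for the evaluation complexity of
regularized surrogate models on Peano continua}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimization phase of the Inexact Restoration method of Birgin,
Kreji\'c, and Mart\'{\i}nez minimizes regularized surrogate models on a
metric space. It reaches an $\eta$-critical point in
$O(\Delta\eta^{-(p+1)})$ evaluations, where $\Delta$ is the initial
optimality gap and $p+1$ is the order of the regularization. We study
how far this bound can be improved on a given compact, connected,
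locally connected domain, with continuous models. For deterministic
algorithms and a fixed regularization parameter larger than the model
error constant, there are two cases. If the domain is a regular curve in
the sense of Menger, a cutting algorithm needs a number of evaluations
that is independent of $\Delta$ and $p$. On the Sierpi\'nski gasket this
number is $O(\log(1/\eta))$. On every other such domain, for all small
$\eta$, the worst-case count of the regularization method cannot be
reduced by even one evaluation. For $p\ge0$, under a condition satisfied
by every compact length space, regular curves remain the only domains
with a bound independent of $\Delta$ when randomization is allowed and
the parameter may vary as in the original definition of criticality. In
that setting the count is exact on the square and on the Sierpi\'nski
carpet.\\

\noindent\textbf{Key words:} Evaluation complexity, lower bounds,
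surrogate models, metric spaces, regular curves, Inexact Restoration.\\

\noindent\textbf{Mathematics Subject Classification:} 90C56, 90C60,
65Y20, 54F50.
\end{abstract}

\section{Introduction}

An expensive function is often minimized through cheaper models of it.
One builds a model at the current point, penalizes the distance to that
point, and moves to a minimizer. Since only a distance is involved, the
procedure and its complexity bound are the same on every metric space.
An algorithm designed for one particular space may, however, evaluate
wherever it likes. We ask on which spaces this freedom is of any use.

The question comes from Birgin, Kreji\'c, and Mart\'{\i}nez~\cite{bkm},
who extended Inexact Restoration to metric spaces. Their Monotone
Optimization Algorithm (MOA) uses models that are exact at the base
point and that underestimate the objective by at most a multiple of the
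$(p+1)$th power of the distance. A point is approximately critical if a
regularized model has a local minimizer within distance $\eta$ of it.
They prove an upper bound of order $\eta^{-(p+1)}$ and give no lower
bound.

Much is known for Taylor models in Euclidean spaces, where the gradient
tolerance corresponds to $\eta^p$. The order is attained by
regularization methods~\cite{cgt}, and it is optimal among all
algorithms if the dimension may grow~\cite{cdhs}. For $p=1$ it is
optimal among randomized algorithms on $\R^n$ for $n\ge7$~\cite{zls}
and, up to logarithms, for $n=6$~\cite{opw}. It is not optimal on a cube
of any fixed dimension~\cite{vavasis,bm}. The deterministic complexity
is logarithmic in one variable~\cite{cbs} and of order $\eta^{-1/2}$ on
the square~\cite{hz}. These results use a bound on the derivatives,
which has no counterpart in~\cite{bkm}. For local search on finite
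graphs, Llewellyn, Tovey, and Trick~\cite{ltt} obtained upper and lower
bounds from separators; see~\cite{bcr} for later developments. We know
of no earlier classification of continuous domains, nor of a lower bound
on a fixed compact domain that matches the bound of~\cite{bkm}.

We give such a classification for Peano continua, that is, compact,
connected, locally connected metric spaces. What matters is whether
finitely many points can cut the space into small pieces. If they can,
the number of evaluations is bounded independently of the optimality
gap. If they cannot, then, for small $\eta$ and criticality with a fixed
regularization parameter, MOA is exactly optimal among deterministic
algorithms. The hard instances are continuous, but they have no common
modulus of continuity and their models are not Taylor polynomials.

Some of the ideas are borrowed. Cutting the domain and following the
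best value, and the adversary that retreats into a hard component, come
from~\cite{ltt}; continuous versions of the former appear
in~\cite{bm,hz}. The depth defined below is a metric version of
tree-depth~\cite{no}. Hiding a descending path is the method
of~\cite{aldous,vavasis}, and revealing one level per evaluation is as
in~\cite{cdhs}. The main new tool is Lemma~\ref{step}, which allows an
adversary to answer any evaluation, on an arbitrary non-regular Peano
continuum, while spending almost exactly the decrease of one MOA step.

Section~\ref{problem} states the problem and surveys the results.
Section~\ref{algo} contains the upper bounds, and Section~\ref{lower}
the deterministic lower bounds. Section~\ref{random} treats
randomization and the original definition of criticality. The results
are collected in Section~\ref{condensed} and applied to examples in
Section~\ref{examples}. Section~\ref{final} lists open questions.\\

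\noindent\textbf{Notation.} A path is a continuous map of a compact
interval. We use the same letter for a path and its image, and
$\alpha[s,t]$ denotes the part of $\alpha$ between times $s$ and $t$.
Closures, boundaries, and local minimizers are relative to the domain
$\Omega$.

\section{Main problem and contributions}\label{problem}

Throughout, $(\Omega,d)$ is a Peano continuum with more than one point.
Let $q=p+1>0$, $L\ge0$, $\Delta>0$, and $\eta>0$ be given. An
\emph{instance} consists of a point $x_0$, a continuous function
$F:\Omega\to\R$, and continuous models $M(v,\cdot):\Omega\to\R$, one for
each $v\in\Omega$, such that, for all $v,x\in\Omega$,
\begin{equation}\label{inst}
M(v,v)=F(v),\quad F(x)\le M(v,x)+L\,d(v,x)^q,\quad
F(x_0)-\min F\le\Delta .
\end{equation}
The first two conditions are those of~\cite[Assumption~5.1]{bkm}.

\begin{defi}
A point $v$ is $(\eta,\sigma)$-critical if
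$R_v=M(v,\cdot)+\sigma d(v,\cdot)^q$ has a local minimizer $z$ with
$d(v,z)\le\eta$. As in \emph{\cite[Definition~5.2]{bkm}}, it is
$\eta$-$(M,p)$-critical if it is $(\eta,\sigma)$-critical for some
$\sigma\in[0,2L]$.
\end{defi}

An algorithm knows everything except $F$ and $M$. An \emph{evaluation}
at a point $v$ of its choice returns the whole function $M(v,\cdot)$,
and hence $F(v)$. All other computations are free. Fix $\sigma>L$ and
put
\[
\gamma=\sigma-L,\qquad N=\frac{\Delta}{\gamma\,\eta^{q}} .
\]
By (\ref{inst}),
\begin{equation}\label{major}
R_v(v)=F(v)\quad\mbox{and}\quad F\le R_v-\gamma\, d(v,\cdot)^q .
\end{equation}
Let $Q$ be the least $n$ such that some deterministic algorithm, on
every instance, has an $(\eta,\sigma)$-critical point among its first
$n$ evaluated points. Allowing an unevaluated output would lower this
number by at most one.

We use the following standard facts~\cite{nadler}. Components of open
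subsets of $\Omega$ are open and path connected. If $C$ is open and
connected and $v\in C$, each component of $C\setminus\{v\}$ has $v$ in
its closure and has its boundary in $\partial C\cup\{v\}$. The nonempty
compact subsets of $\Omega$ form a compact space under the Hausdorff
distance, and limits of connected sets are connected. We also use two
classical theorems.
\begin{description}
\item[Convex metrization (Bing~\cite{bing}).] The topology of $\Omega$
is induced by a metric $\rho$ in which any two points $x,y$ are joined
by a \emph{geodesic}, an isometric copy of $[0,\rho(x,y)]$.
\item[The $n$-arc theorem (Menger and N\"obeling; see~\cite{whyburn}).]
If two points of $\Omega$ are not separated by any set of fewer than $n$
other points, they are joined by $n$ arcs that are pairwise disjoint
except for their ends.
\end{description}

The space $\Omega$ is a \emph{regular curve}~\cite{menger} if every
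point has arbitrarily small open neighborhoods with finite boundary. Two
quantities measure this property.

\begin{defi}
The number $\eta_*$ is the infimum of the $a>0$ for which there is a
finite set $S$ such that all components of $\Omega\setminus S$ have
diameter at most $a$.

The depth $D_a(C)\in\{0,1,\dots,\infty\}$ of an open connected set $C$
is defined recursively. It is zero if and only if $\diam C\le a$.
Otherwise, it is at most $k\ge1$ if and only if there is $v\in C$ such
that all components of $C\setminus\{v\}$ have depth at most $k-1$. We
write $D(a)=D_a(\Omega)$.
\end{defi}

\begin{lem}\label{topo}
The space $\Omega$ is a regular curve if and only if $\eta_*=0$.
Moreover, $D(a)<\infty$ for $a>\eta_*$, and
$D(a)\ge\log_2(\diam\Omega/a)$ for all $a>0$.
\end{lem}

\begin{pro}
If $\Omega$ is regular, cover it by finitely many open sets with
diameter at most $a$ and finite boundary, and let $S$ be the union of
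the boundaries. Each component of $\Omega\setminus S$ lies in one of
these sets, so $\eta_*=0$.

Conversely, suppose that $S$ is finite and the components of
$\Omega\setminus S$ have diameter at most $a$. The component of any
point $x$ in $\Omega\setminus(S\setminus\{x\})$ is open, has its
boundary in $S$, and has diameter at most $2a$. Thus $\eta_*=0$ implies
regularity. Induction on $\#(S\cap C)$ also gives
$D_a(C)\le\#(S\cap C)$. Finally, $D_a(C)\le k$ implies
$\diam C\le2^ka$, by induction, because the removed point lies in the
closure of every component.
\end{pro}

We shall prove that
\[
\min\{D(2\eta),\lfloor\log_4N\rfloor-2\}\le Q\le
\min\{D(\eta)+1,\lceil N\rceil\},
\]
and that $Q=\lceil N\rceil$ whenever $2\eta<\eta_*$. When $L>0$, the
upper bounds apply to $\eta$-$(M,p)$-criticality by taking $\sigma=2L$.
Lower bounds for that weaker notion need a hypothesis on the metric, and
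they are the subject of Section~\ref{random}.

\section{Main algorithm}\label{algo}

We first record the argument of~\cite[Theorem~5.2]{bkm} for MOA with the
constant parameter $\sigma$.

\begin{lem}\label{moa}
$Q\le\lceil N\rceil$.
\end{lem}

\begin{pro}
Let $x_{j+1}$ be a global minimizer of $R_{x_j}$. If $x_j$ is not
$(\eta,\sigma)$-critical, then $d(x_j,x_{j+1})>\eta$, and (\ref{major})
gives $F(x_{j+1})<F(x_j)-\gamma\eta^q$. If this happens for
$j=0,\dots,k-1$, then $k<N$.
\end{pro}

\noindent\textbf{Remark 3.1.} In~\cite{bkm}, $\sigma$ is adaptive and
$\gamma$ is a free parameter. Theorem~5.3 there should be read with the
accepted values of $\sigma$ in $[0,2L]$: for large $\gamma$ its bound is
zero, although $x_0$ need not be critical. We therefore compare with
Lemma~\ref{moa}.\\

\noindent\textbf{Algorithm 3.1.} Suppose that $D(\eta)<\infty$. Set
$C\leftarrow\Omega$, $z\leftarrow x_0$, and $b\leftarrow+\infty$.
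\begin{description}
\item[Step 1.] If $\diam C\le\eta$, evaluate at $z$ and return $z$.
\item[Step 2.] Choose $v\in C$ such that all components of
$C\setminus\{v\}$ have depth less than $D_\eta(C)$. Evaluate at $v$.
\item[Step 3.] If $F(v)>b$, go to Step~4. Otherwise, set
$b\leftarrow F(v)$, replace $z$ by a minimizer of $R_v$ over
$\overline C$, and return $v$ if $d(v,z)\le\eta$.
\item[Step 4.] Replace $C$ by the component of $C\setminus\{v\}$ that
contains $z$, and go to Step~1.
\end{description}

\begin{teo}\label{upper}
Algorithm~3.1 is well defined and returns an $(\eta,\sigma)$-critical
point after at most $D(\eta)+1$ evaluations.
\end{teo}

\begin{pro}
Suppose that $w\in C$ and $F(w)\le F(u)$ for all $u\in\partial C$. By
(\ref{major}), $R_w(u)>F(u)\ge R_w(w)$ on $\partial C$. Hence every
minimizer of $R_w$ over $\overline C$ lies in the open set $C$ and is a
local minimizer in $\Omega$.

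We claim that at Step~1 we always have $z\in C$, $F(z)\le b$, and
$b\le F(u)$ for all $u\in\partial C$. This holds initially. If $F(v)>b$
at Step~3, then $z\ne v$. If $F(v)\le b$, the previous paragraph shows
that the new $z$ lies in $C$ and is a local minimizer of $R_v$. Then
either $v$ is correctly returned, or $z\ne v$ and
$F(z)\le R_v(z)\le F(v)$. Whenever Step~4 is reached, it is therefore
well defined and $F(z)\le b\le F(v)$. The new boundary lies in
$\partial C\cup\{v\}$, so the claim is preserved.

The depth of $C$ decreases at each iteration. When $\diam C\le\eta$, the
first paragraph with $w=z$ shows that $z$ is critical.
\end{pro}

\noindent\textbf{Remark 3.2.} The proof needs only lower semicontinuous
models, and no continuity of $F$. If one starts with $b=F(x_0)$, the
returned point has value at most $F(x_0)$, as required in the
optimization phase of~\cite{bkm}. Unlike MOA, the algorithm minimizes
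models over subsets of $\Omega$.

\section{A general framework for lower bounds}\label{lower}

Dividing $d$ by $\eta$, and $F$ and $M$ by $\gamma\eta^q$, we assume in
the lemmas and proofs of this section that $\eta=\gamma=1$, so that
$N=\Delta$. Fix a metric $\rho$ given by Bing's theorem. Define the
\emph{size} of a nonempty set or of a path by
\[
|E|=\min\{1,\diam E\}^{\min\{q,1\}} ,
\]
with the diameter taken in $d$. Size is monotone, and
$|E\cup E'|\le|E|+|E'|$ if $E$ meets $E'$. Also,
\begin{equation}\label{gauge}
d(v,x)^q\le2\quad\mbox{implies}\quad d(v,x)^q\le2\,|\{v,x\}| .
\end{equation}
By uniform continuity, there is a continuous nondecreasing function
$\omega$ with $\omega(0)=0$ and $|E|\le\omega(\diam_\rho E)$ for all
$E$.

Since (\ref{major}) is one-sided, an adversary may lower $F$ anywhere
except on the set $S$ of evaluated points. The difficulty is that these
points may enclose a region and force a critical point inside it. The
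following invariant keeps a way out of every such region.

\begin{defi}
A state $(F,S,T,m,\lambda)$ consists of a continuous function $F$, a
finite set $S$, a set $T\subset\Omega\setminus S$, and numbers $m\in\R$
and $\lambda>0$, with the following property. From every $x\in\Omega$
there is a path $\alpha:[0,1]\to\Omega$ ending in $T$, called a route,
such that
\begin{align}
F(x)&\ge F(\alpha(t))+\lambda\,|\alpha[0,t]|
\quad\mbox{whenever }\alpha(t)\in S,\label{ra}\\
F(x)&\ge m+\lambda\,|\alpha| .\label{rb}
\end{align}
\end{defi}

\begin{lem}\label{step}
Let $(F,S,T,m,\lambda)$ be a state with $\lambda\ge16$. Let $\theta>0$,
$v\notin S$, $S'=S\cup\{v\}$, and $T'\subset\Omega\setminus S'$. Suppose
that:
\begin{description}
\item[(H1)] Every point of $T$ is joined to $T'$ by a path in
$\Omega\setminus S$ of size at most $\theta$.
\item[(H2)] From every point of $T'$ there is a path $\beta$ in
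$\Omega\setminus S'$ that ends at $d$-distance greater than $1$ from
$v$, and each of whose points is joined to $T'$ by a path in
$\Omega\setminus S'$ of size at most $\theta$.
\end{description}
Then there is a continuous function $R$, with $R(v)\le F(v)$ and with no
local minimizer within $d$-distance $1$ of $v$, such that
\[
F'=\min\{F,\;R-d(v,\cdot)^q\}
\]
agrees with $F$ on $S$ and $(F',S',T',m-1-2\lambda\theta,\lambda/4)$ is
a state.
\end{lem}

\begin{pro}
\textit{The value at $v$.} Put $m_1=m-\lambda\theta$. Extend all routes
to $T'$ by (H1). They still satisfy (\ref{ra}), and they satisfy
(\ref{rb}) with $m_1$ in place of $m$. Define the \emph{cost} of a path
$\alpha$ from $v$ to $T'$ as the supremum of the numbers
\[
m_1+\tfrac\lambda2|\alpha|\qquad\mbox{and}\qquad
F(\alpha(t))+\tfrac\lambda2|\alpha[0,t]|\quad\mbox{for }\alpha(t)\in S .
\]
Let $c$ be the infimum of the costs. Then $m_1\le c\le F(v)$. For
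$t\le t'$ we have
$|\alpha[0,t']|\ge\frac12|\alpha[0,t]|+\frac12|\alpha[t,t']|$. If the
route $\alpha$ of a point $x$ has $\alpha(t)=v$, it follows that
$F(x)-\frac\lambda2|\alpha[0,t]|$ is at least the cost of
$\alpha[t,1]$. Thus
\begin{equation}\label{old}
F(x)\ge c+\tfrac\lambda2|\alpha[0,t]|\quad\mbox{whenever }\alpha(t)=v .
\end{equation}

\textit{The function $R$.} Choose
$0<\varepsilon\le\min\{\theta/2,1/2\}$ with $4\varepsilon\le|\{u,v\}|$
for all $u\in S$. Take a path of cost at most $c+\varepsilon$. Discard
the part before its last visit to $v$, which does not increase the cost,
and parametrize the rest by $[0,1]$. Continue on $[1,2]$ with the path
$\beta$ of (H2). The resulting path $\pi$ visits $v$ only at time $0$,
and
\begin{equation}\label{pi}
\begin{aligned}
F(\pi(t))+\tfrac\lambda2|\pi[0,t]|&\le c+\varepsilon
\quad\mbox{whenever }\pi(t)\in S,\\
m_1+\tfrac\lambda2|\pi[0,1]|&\le c+\varepsilon .
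\end{aligned}
\end{equation}
Choose $t_*$ such that $d(v,\pi(t_*))>1$ and
$d(v,\pi(t))^q\le1+\varepsilon$ on $[0,t_*]$. Choose $r>0$ so small that
$\omega(r)\le\varepsilon$ and every $x$ with $\rho(x,\pi[0,t_*])<r$
satisfies
\begin{equation}\label{near}
d(v,x)^q\le1+2\varepsilon\quad\mbox{and}\quad
x\notin S\setminus\pi[0,t_*] .
\end{equation}
Choose $B>0$ with $c-\varepsilon+B>\max(F+d(v,\cdot)^q)$. Put $r_0=r$
and, for $0<t\le t_*$, $r_t=\min\{r,\rho(v,\pi(t))\}$. Define
\[
g_0(x)=c+\lambda\,\omega(\rho(x,v))+\frac{B}{r_0}\rho(x,v),\qquad
g_t(x)=c-\frac{\varepsilon t}2+\frac{B}{r_t}\rho(x,\pi(t))\quad(t>0),
\]
and $R=\inf_{0\le t\le t_*}g_t$. Then $R\ge c-\varepsilon$, and
\begin{equation}\label{far}
g_t(x)>F(x)+d(v,x)^q\quad\mbox{if }\rho(x,\pi(t))\ge r_t .
\end{equation}
In particular $g_t(v)>c$ for $t>0$, so $R(v)=g_0(v)=c=F'(v)$.

As $t\downarrow0$, $g_t\to\infty$ uniformly near any $x\ne v$. Hence the
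infimum is attained and $R$ is continuous at such $x$. For continuity at
$v$, fix $t_0>0$. By compactness, all $g_t$ with $t\ge t_0$ exceed $c$
on a common neighborhood of $v$. There
$c-\varepsilon t_0/2\le R\le g_0$, and $t_0$ is arbitrary.

Let $R(x)=g_t(x)$. If $x\ne\pi(t)$, then $g_t$ decreases strictly along
a geodesic from $x$ to $\pi(t)$. If $x=\pi(t)$ and $t<t_*$, then
$R(\pi(t'))\le c-\varepsilon t'/2<R(x)$ for $t<t'\le t_*$. So the only
possible local minimizer of $R$ is $\pi(t_*)$, whose distance to $v$
exceeds $1$.

\textit{The new routes.} Suppose that $F'(x)<F(x)$, and let
$R(x)=g_t(x)$. By (\ref{far}), a geodesic $\zeta$ from $x$ to $\pi(t)$
has length less than $r_t$. Thus $|\zeta|\le\varepsilon$, all points of
$\zeta$ satisfy (\ref{near}), and $\zeta$ avoids $v$ if $t>0$. Let
$\alpha$ be $\zeta$ followed by $\pi[t,1]$ if $t\le1$, and $\zeta$
followed by the small path of (H2) if $t>1$. Note that
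\begin{equation}\label{val}
F'(x)=R(x)-d(v,x)^q\ge c-\varepsilon-d(v,x)^q .
\end{equation}

Let $u=\alpha(s)\in S$. This visit occurs on $\zeta$, in which case
$u\in\pi[0,t_*]$ by (\ref{near}), or on $\pi[t,1]$. In both cases
$u=\pi(t')$ for some $t'$ such that $\zeta$ meets $\pi[0,t']$ and
$\zeta\cup\pi[0,t']$ contains $\alpha[0,s]$ and $\{v,x\}$. With
$P=|\pi[0,t']|\ge4\varepsilon$, these two sets have size at most
$P+\varepsilon\le5P/4$. By (\ref{val}), (\ref{pi}), (\ref{gauge}), and
$\lambda\ge16$,
\[
F'(x)-F(u)\ge\tfrac\lambda2P-2\varepsilon-2(P+\varepsilon)
\ge(\tfrac\lambda2-3)P\ge\tfrac{5\lambda}{16}P
\ge\tfrac\lambda4|\alpha[0,s]| .
\]
If $x$ belonged to $S$, the case $s=0$ would contradict $F'(x)<F(x)$.
Hence $F'=F$ on $S$, and (\ref{ra}) holds for the new state at the
visits of $\alpha$ to $S$.

The path $\alpha$ visits $v$ only if $t=0$, and then only at the end of
$\zeta$. In that case the definition of $g_0$ and (\ref{gauge}) give
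$F'(x)\ge c+(\lambda-2)|\zeta|\ge F'(v)+\frac\lambda4|\zeta|$.

Next, $|\alpha|\le\varepsilon+|\pi[0,1]|+\theta$ and
$4\varepsilon+\frac\lambda4(\varepsilon+\theta)\le\lambda\theta$. So
(\ref{val}), (\ref{near}), and (\ref{pi}) give
\[
F'(x)\ge m_1-1-4\varepsilon+\tfrac\lambda2|\pi[0,1]|
\ge m-1-2\lambda\theta+\tfrac\lambda4|\alpha| ,
\]
which is (\ref{rb}). Finally, a point with $F'(x)=F(x)$ keeps its
extended route, by (\ref{old}).
\end{pro}

\begin{lem}\label{iterate}
Let $(F_0,\emptyset,T_0,0,4^{k+1})$ be a state with $F_0(x_0)=0$.
Suppose that, when any distinct points $v_1,\dots,v_k$ are presented one
at a time, sets $T_j$ disjoint from $S_j=\{v_1,\dots,v_j\}$ can be
chosen so that \emph{(H1)} and \emph{(H2)} hold at every step with the
same $\theta$. If $k+4^{k+2}\theta\le N$, then $Q>k$.
\end{lem}

\begin{pro}
Run a deterministic algorithm with initial point $x_0$. We may assume
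that it evaluates $k$ distinct points. At $v_j$ apply Lemma~\ref{step},
with $\lambda=4^{k+2-j}\ge16$, to obtain $R^j$ and $F_j$, and answer
with the model $R^j-\sigma d(v_j,\cdot)^q$. Then $v_j$ is not critical.
Put $F=F_k$, and put $M(v,\cdot)=F$ at unevaluated points $v$. We have
$F(v_j)=F_j(v_j)=R^j(v_j)$ and $F\le F_j\le R^j-d(v_j,\cdot)^q$, which
are the first two conditions in (\ref{inst}). Moreover, $F(x_0)\le0$
and, by (\ref{rb}),
\[
\min F\ge-k-2\theta\sum_{j=1}^k4^{k+2-j}\ge-k-4^{k+2}\theta\ge-N .
\]
So all the answers come from one instance.
\end{pro}

\begin{teo}\label{depth}
$Q\ge\min\{D(2\eta),\lfloor\log_4N\rfloor-2\}$.
\end{teo}

\begin{pro}
It suffices to show that $Q>k$ if $0\le k<D(2)$ and $4^{k+3}\le N$.
Take $F_0=0$, $T_0=\Omega$, constant routes, and $\theta=1$. We keep
$T_j$ open and connected, with $D_2(T_j)>k-j$. If $v_j\notin T_{j-1}$,
put $T_j=T_{j-1}$. Otherwise the definition of depth provides a suitable
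component of $T_{j-1}\setminus\{v_j\}$. Every path has size at most $1$.
So (H1) holds because $T_{j-1}$ is path connected, and (H2) holds
because $T_j$ is path connected and $\diam T_j>2$. Now apply
Lemma~\ref{iterate}.
\end{pro}

For the exact bound, $\theta$ must be arbitrarily small. The next lemma
provides suitable sets $T_j$.

\begin{lem}\label{core}
If $0<a<\eta_*$, there is a compact connected set $K$ with
$\diam K\ge a$ and with the following property. For every finite $S$ and
$\delta>0$, any two points of $K\setminus S$ are joined by a path in
$\{x:\rho(x,K)<\delta\}\setminus S$.
\end{lem}

\begin{pro}
For finite $S$, let $\mathcal A_S$ be the Hausdorff closure of the
family of images of paths in $\Omega\setminus S$ with diameter greater
than $a$. It is nonempty because $a<\eta_*$. Since
$\mathcal A_{S\cup S'}\subset\mathcal A_S\cap\mathcal A_{S'}$,
compactness gives a set $K$ that belongs to every $\mathcal A_S$. It is
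connected and $\diam K\ge a$. Given $x,y\in K\setminus S$, take a
positive $\delta'<\delta$ smaller than their $\rho$-distances to $S$.
Take a path in $\Omega\setminus S$ whose Hausdorff $\rho$-distance to
$K$ is less than $\delta'$, and join $x$ and $y$ to it by geodesics
shorter than $\delta'$.
\end{pro}

\begin{teo}\label{exact}
If $2\eta<\eta_*$, then $Q=\lceil N\rceil$.
\end{teo}

\begin{pro}
Take $K$ from Lemma~\ref{core} with $\diam K>2$. Put
$k=\lceil N\rceil-1$ and $\theta=(N-k)/4^{k+2}>0$. Choose $x_0\in K$,
$F_0=4^{k+1}\omega(\rho(\cdot,K))$, and $T_j=K\setminus S_j$. Geodesics
to nearest points of $K$ are routes for the initial state. By
Lemmas~\ref{moa} and~\ref{iterate}, it remains to check (H1) and (H2) at
step $j$.

In (H1), only the point $v_j$ matters, and only if it lies in $K$. Since
$K$ has no isolated points, a short geodesic joins it to $T_j$ and
avoids $S_{j-1}$.

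For (H2), let $y_0\in T_j$. The points of $K$ at $d$-distance greater
than $1$ from $v_j$ form a nonempty relatively open set, which is
therefore infinite. Choose one of them, $y_1\in T_j\setminus\{y_0\}$.
Take $\delta>0$ with
\[
(4j+2)\delta<\rho(y_0,y_1)\quad\mbox{and}\quad
\omega((4j+4)\delta)\le\theta ,
\]
and let $\beta$ be the path from $y_0$ to $y_1$ given by
Lemma~\ref{core} for $S_j$ and $\delta$. From any point $y$ of $\beta$
we can follow $\beta$, in one of the two directions, until
$\rho(y,\cdot)$ first equals $(2j+1)\delta$. On the closed $\delta$-ball
around a point of $S_j$, the values of $\rho(y,\cdot)$ lie in an
interval of length $2\delta$. These $j$ intervals cannot cover
$[0,(2j+1)\delta]$. So on the way we meet a point $y'$ with
$\rho(y',S_j)>\delta$. A geodesic from $y'$ to a nearest point of $K$ is
shorter than $\delta$ and thus avoids $S_j$. The resulting path from $y$
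to $T_j$ has $\rho$-diameter at most $(4j+4)\delta$, and hence size at
most $\theta$.
\end{pro}

\section{Variable regularization and randomization}\label{random}

We now consider $\eta$-$(M,p)$-criticality, so a hard model must have no
nearby local minimizer for any $\sigma\in[0,2L]$. In this section
$N=\Delta/(L\eta^q)$.

\begin{assump}\label{length}
We have $p\ge0$ and $L>0$. The length metric $\rho$, defined as the
infimum of the $d$-lengths of the paths that join two points, is finite
and induces the topology of $\Omega$.
\end{assump}

Then $d\le\rho$, and geodesics for $\rho$ exist by compactness.
Lipschitz constants, balls, and neighborhoods below refer to $\rho$. A
\emph{segment} is an isometric copy of an interval in $(\Omega,d)$. A
randomized algorithm is a random choice of a deterministic one.

\begin{teo}\label{rand}
Suppose that Assumption~\ref{length} holds. Let $\varepsilon>0$, let $k$
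be a positive integer, and suppose that one of the following holds:
\begin{description}
\item[(i)] $\Omega$ contains infinitely many pairwise disjoint segments
of a common length $\ell>2\eta$, and $k<N$;
\item[(ii)] $2\eta<\eta_*$, and $N$ is large enough in terms of
$\Omega$, $\eta$, $p$, $k$, and $\varepsilon$.
\end{description}
Then, for every randomized algorithm, there is an instance on which,
with probability at least $1-\varepsilon$, none of the first $k$
evaluated points is $\eta$-$(M,p)$-critical.
\end{teo}

\begin{pro}
Rescale so that $\eta=L=1$, and fix an integer $J\ge2k^2/\varepsilon$.

\textit{Tracks and drains.} We first find numbers $\kappa>1$ and $w>0$,
pairwise disjoint $1$-Lipschitz paths $A^1,\dots,A^J:[0,\ell]\to\Omega$
(the \emph{tracks}), and pairwise disjoint compact sets
$Z^1,\dots,Z^J$, with two properties. The ends of each track are at
$d$-distance at least $2\kappa$. For all indices $a,b,c$, the track
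$A^a$ is covered by finitely many $1$-Lipschitz paths (the
\emph{drains}) that have duration at most $w$, lie in $A^a\cup Z^b$, and
end on $A^c$.

In case (i), any $\kappa\in(1,\ell/2]$ and any $w>0$ will do. By the
Arzel\`a--Ascoli theorem, a sequence of disjoint segments converges
uniformly to a segment $A^\infty$. Choose disjoint finite
$(w/2)$-dense sets $P^1,\dots,P^J\subset[0,\ell]$. Let $Z^b$ be the
closed $\delta$-neighborhood of $A^\infty(P^b)$, with $\delta\le w/4$ so
small that these sets are disjoint. Take as tracks $J$ of the segments
within uniform distance $\delta$ of $A^\infty$. A drain follows $A^a$ to
the nearest parameter $t\in P^b$, and then follows geodesics to
$A^\infty(t)$ and to $A^c(t)$. Two drains for each $t$ suffice.

In case (ii), take $2<2\kappa<\eta_*$. By Lemma~\ref{core}, there are
two points at $d$-distance greater than $2\kappa$ that no finite set
separates. Apply the $n$-arc theorem, trim the ends of the arcs, and
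approximate them by broken geodesics. This gives arbitrarily large
disjoint families of rectifiable paths whose ends are at $d$-distance at
least $2\kappa$. There is a compact set $K'$ each of whose Hausdorff
neighborhoods contains arbitrarily large such families; otherwise a
finite cover of the space of compact sets would bound their cardinality.
The set $K'$ is connected and has positive diameter, so it is infinite.
Let $Z^1,\dots,Z^J$ be disjoint closed balls of a common radius $\delta$
centered in $K'$. Take as tracks $J$ disjoint such paths within
Hausdorff distance $\delta$ of $K'$, and let $\ell$ bound their lengths.
A drain follows $A^a$ from either end to one fixed visit to $Z^b$, and
then follows geodesics to the center of $Z^b$ and to a nearest point of
$A^c$. Here $w=\ell+2\delta$.

\textit{The objective function.} Put
\[
s=2q\kappa^q,\qquad
\psi(t)=\kappa\int_0^tq\min\{u,\kappa\}^{q-1}\,du ,
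\]
so that $\psi'\le s/2$ and $\psi(\kappa)=\kappa^{q+1}$. Let
$\tau=\kappa^{q+1}$ in case (i) and $\tau=s\ell$ in case (ii). Put
$m_i=-i(\tau+sw)$. Draw tracks $A_i$ and sets $Z_i$, for
$1\le i\le k+1$, independently and uniformly from the two lists. Define
$G_0(x)=s\rho(x,A_1(0))$ and, for $1\le i\le k$,
\[
G_i(x)=m_i+\min_{\alpha,\,t}
\{s(t_\alpha-t)+\Lambda\rho(x,\alpha(t))\} ,
\]
where $\alpha:[0,t_\alpha]\to\Omega$ runs over the drains of
$(A_i,Z_i,A_{i+1})$ and $t\in[0,t_\alpha]$. To fix $\Lambda$, take $r>0$
such that any two tracks $A^a$, and any two sets $Z^b$, are at
$\rho$-distance greater than $2r$. Then take $\Lambda\ge s$ with
$m_k+\Lambda r>s\diam_\rho\Omega$. For $i\ge1$ we obtain
\begin{equation}\label{hidden}
G_i(x)>G_0(x)\quad\mbox{unless}\quad\rho(x,A_i\cup Z_i)<r .
\end{equation}
The function $F=\min_{0\le i\le k}G_i$ is $\Lambda$-Lipschitz. Since the
drains cover the tracks,
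\begin{equation}\label{next}
F\le m_{i+1}+sw=m_i-\tau\quad\mbox{on }A_{i+1},\qquad0\le i<k .
\end{equation}
Moreover, $F(x_0)-\min F\le s\rho(x_0,A_1(0))+k(\tau+sw)$. In case (ii)
this is at most $N$, for any $x_0$, if $N$ is large. In case (i) take
$x_0=A^\infty(0)$. The bound is then at most $k\kappa^{q+1}+(k+1)sw$,
which is less than $N$ if $\kappa-1$ and $w$ were chosen small enough.

\textit{The models.} The \emph{level} of $v$ is the least $i$ with
$F(v)=G_i(v)$. At level $k$ put $M(v,\cdot)=F$. Let $v$ have level
$i<k$. If $i=0$, follow a geodesic from $v$ to $A_1(0)$. If $i\ge1$,
follow a geodesic to a point $\alpha(t)$ that attains the minimum in
$G_i(v)$, and then the rest of $\alpha$. Since $\Lambda\ge s$, this
gives a $1$-Lipschitz path $\pi:[0,t_1]\to\Omega$ from $v$ to $A_{i+1}$
with
\begin{equation}\label{slope}
F(\pi(t))\le F(v)-st\ \mbox{ on }[0,t_1],\qquad F(v)-st_1\ge m_i .
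\end{equation}
Continue $\pi$ along $A_{i+1}$ toward an end at $d$-distance at least
$\kappa$ from $v$. Let $t_2$ be the first time at which
$d(v,\pi(t_2))=\kappa$. In case (i), $t_2\le\kappa+2t_1$, because
$d(v,\pi(t))\ge t-2t_1$ along the segment. In case (ii),
$t_2\le t_1+\ell$. In both cases $\psi(t_2)\le\tau+st_1$. With
(\ref{next}) and (\ref{slope}), this yields
$F(\pi(t))\le F(v)-\psi(t)$ on $[0,t_2]$. As $F$ is $\Lambda$-Lipschitz,
\[
W(x)=\min_{0\le t\le t_2}\{F(v)-\psi(t)+\Lambda\rho(x,\pi(t))\}
\]
satisfies $W\ge F$ and $W(v)=F(v)$. So $M(v,\cdot)=W-d(v,\cdot)^q$
satisfies (\ref{inst}). All the choices are made by fixed rules that use
only $v$, $i$, and the pairs $(A_h,Z_h)$ with $h\le i+1$.

We show that $v$ is not critical. Let $\sigma\in[0,2]$ and $d(v,x)\le1$,
and let $t$ attain the minimum in $W(x)$. The regularized model is
$W+(\sigma-1)d(v,\cdot)^q$, where $|\sigma-1|\le1$. If $x\ne\pi(t)$,
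move from $x$ toward $\pi(t)$ along a geodesic. Then $W$ decreases at
rate at least $\Lambda$, while near $x$ the term $d(v,\cdot)^q$ varies
at rate at most $q\kappa^{q-1}<\Lambda$. If $x=\pi(t)$, then $t<t_2$.
The function $u\mapsto d(v,\pi(u))$ is $1$-Lipschitz and at most
$\min\{u,\kappa\}$ on $[0,t_2]$, and $q\ge1$. So in passing from $x$ to
$\pi(t')$, with $t<t'\le t_2$, the term $d(v,\cdot)^q$ varies by at most
$(\psi(t')-\psi(t))/\kappa$, while $W$ decreases by at least
$\psi(t')-\psi(t)>0$. In neither case is $x$ a local minimizer.

\textit{One level per evaluation.} Fix a deterministic algorithm.
Consider the auxiliary run $v_1,\dots,v_k$ in which the level and the
value of $v_j$ are computed from $G_0,\dots,G_{j-1}$ only, and the
answer is formed by the rules above. The $j$th answer depends only on
the first $j$ pairs $(A_h,Z_h)$. Hence $v_j$ is independent of
$(A_i,Z_i)$ for $i\ge j$. By the choice of $r$, the event
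$\rho(v_j,A_i\cup Z_i)<r$ then has probability at most $2/J$. With
probability at least $1-2k^2/J\ge1-\varepsilon$, none of these events
with $j\le i\le k$ occurs. In that case, by (\ref{hidden}) and
induction, the true run equals the auxiliary run and each $v_j$ has
level less than $j$. So no $v_j$ is critical. Averaging over the
randomness of the algorithm gives one of our finitely many instances
with the stated property.
\end{pro}

\section{Condensed theoretical results}\label{condensed}

\begin{teo}\label{main}
Let $\Omega$ be a Peano continuum with more than one point. Exactly one
of the following holds.
\begin{description}
\item[(i)] $\Omega$ is a regular curve. For every $\eta>0$ and all
$p>-1$, $\sigma>L\ge0$,
\[
D(2\eta)\le\sup_{\Delta>0}Q\le D(\eta)+1<\infty .
\]
\item[(ii)] $\Omega$ is not a regular curve, and $\eta_*>0$. For every
$\eta\in(0,\eta_*/2)$ and all $p>-1$, $\sigma>L\ge0$, $\Delta>0$,
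\[
Q=\left\lceil\frac{\Delta}{(\sigma-L)\,\eta^{p+1}}\right\rceil .
\]
\end{description}
\end{teo}

\begin{pro}
Combine Lemma~\ref{topo} with Theorems~\ref{upper}, \ref{depth},
and~\ref{exact}.
\end{pro}

\begin{teo}\label{main2}
Suppose that Assumption~\ref{length} holds. Let $Q'$ be the least $n$
such that some randomized algorithm, on every instance, has an
$\eta$-$(M,p)$-critical point among its first $n$ evaluated points with
probability at least $1/2$. Then $\sup_{\Delta>0}Q'$ is finite for every
$\eta>0$ if and only if $\Omega$ is a regular curve. If $\Omega$
contains infinitely many disjoint segments of a common length greater
than $2\eta$, then $Q'=\lceil\Delta/(L\eta^{p+1})\rceil$.
\end{teo}

\begin{pro}
The upper bounds are Lemma~\ref{moa} and Theorem~\ref{upper} with
$\sigma=2L$. The lower bounds are Theorem~\ref{rand} with
$\varepsilon=1/3$. Lemma~\ref{topo} relates both to regularity.
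\end{pro}

\section{Examples}\label{examples}

All the sets below carry the Euclidean distance. The first three
examples show that Hausdorff dimension does not determine the
complexity.\\

\noindent\textbf{Gaskets.} Let $\Omega$ be the Sierpi\'nski gasket built
on a regular $n$-simplex with unit edges. Its Hausdorff dimension is
$\log_2(n+1)$. Each cell consists of $n+1$ cells of half the diameter,
which meet only at $\binom{n+1}2$ edge midpoints. A connected subset of
the cell that avoids these points lies in one of the smaller cells.
Hence, for $\eta\le1$, Algorithm~3.1 uses at most
\[
\binom{n+1}2\left\lceil\log_2\frac1\eta\right\rceil+1
\]
evaluations. By Lemma~\ref{topo} and Theorem~\ref{depth}, $Q$ has exact
order $\log(1/\eta)$ as $\eta\to0$ with the other parameters fixed.\\

\noindent\textbf{The square and the carpet.} On the unit square and on
the standard Sierpi\'nski carpet, the length metric is bounded by a
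multiple of the Euclidean one. Both contain $\{t\}\times[0,1]$ for every
$t$ in the Cantor set. Thus, for $p\ge0$, $L>0$, and $\eta<1/2$, we have
$Q'=\lceil\Delta/(L\eta^{p+1})\rceil$.\\

\noindent\textbf{A ladder.} Let $\Omega$ be the union of
$[0,1]\times\{0\}$, the segments $[0,1]\times\{2^{-j}\}$ for $j\ge0$,
and the rungs $\{i2^{-j}\}\times[0,2^{-j}]$ for $0\le i\le2^j$. This
compact set has Hausdorff dimension one. Above the horizontal axis it is
a locally finite graph, and $\rho((x,y),(x',0))\le|x-x'|+3y$. So the
length metric induces its topology, and $Q'$ is as on the square.\\

\noindent\textbf{A square with a rough tail.} The condition on the
metric cannot be omitted from Theorem~\ref{main2}. Attach to the unit
square the graph of a continuous, nowhere differentiable function
$g:[1,2]\to\R$ with $g(1)=0$. The result is a non-regular Peano
continuum. Yet, if $L>0$, the point $v=(3/2,g(3/2))$ is
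$\eta$-$(M,p)$-critical on every instance. Otherwise neither
$M(v,\cdot)$ nor $M(v,\cdot)+2Ld(v,\cdot)^q$ would have a local
minimizer on the graph near $v$. Both would then be monotone in the
abscissa on some interval not containing $3/2$. On that interval
$d(v,\cdot)^q$, and hence $(g-g(3/2))^2$, would be differentiable almost
everywhere. Then $g$ would be differentiable at almost every point of
the interval where $g\ne g(3/2)$, a contradiction.

\section{Final remarks}\label{final}

Under the model assumption of~\cite{bkm}, the plain regularization
method already has the best possible worst case on a domain as simple as
the square. A better bound there requires further information, such as a
modulus of continuity for $F$ or a two-sided error bound for the models.
On regular curves, the shape of the domain alone removes the dependence
on the optimality gap.

Two questions remain open. On regular curves we have located
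$\sup_\Delta Q$ between $D(2\eta)$ and $D(\eta)+1$, but for a given
$\Delta$ our bounds are far apart when the depth is much larger than
$\log N$. On non-regular length spaces without infinitely many disjoint
segments of a common length, we have shown that $Q'$ is unbounded in
$\Delta$ for small $\eta$, but we have not determined its rate of
growth.

\end{document}
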